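\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\conc}[1]{\mathsf{#1}}
\newcommand{\vr}[1]{{?#1}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\E}{\exists}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\full}{\mathcal{L}_\infty}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\expand}{\mathsf{Exp}}
\newcommand{\oexpand}{\mathsf{1Exp}}
\newcommand{\rt}{\mathsf{right}}
\newcommand{\lf}{\mathsf{left}}
\newcommand{\mt}{\mathsf{meet}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\Win}{\mathsf{Win}}
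\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\dia}{\Diamond}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}

\title{Generating Ontologies from Templates over All $\EL$ Concepts:
A Decidability Classification by Normal Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\newpage

\begin{abstract}
A GBox is a set of rules that add axioms to an ontology whenever certain other axioms are entailed. Forssell et al.\ showed that the resulting theory can be computed as a fixpoint if the variables range over a finite language. We let them range over the infinite language of all $\EL$ concepts, for negation-free GBoxes built from $\EL$ concept inclusions with concept variables.

We classify these GBoxes by whether their bodies are acyclic and by which of the normal forms $\vr X\isa\E r.\vr Y$, $\E r.\vr X\isa\vr Y$ and $\vr X\sqcap\vr Y\isa\vr Z$ they use. There are exactly two maximal decidable classes: either the first form is excluded, or it is the only one and bodies are acyclic. For both, entailment and containment are \ExpTime-complete. Each class not contained in one of these two has a fixed GBox for which both problems are undecidable. In particular, a single cyclic body causes undecidability even if all axioms of the GBox have the first form.
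\end{abstract}

\section{Introduction}

Large ontologies tend to repeat a small number of modelling patterns. Forssell, Kindermann, Lupp, Sattler and Thorstensen~\cite{gbox} proposed to state such patterns once, as rules called \emph{generators}. A set $G$ of generators is a \emph{GBox}. Given an ontology $\ont$ and a language $\lang$ of admissible values for the variables, it determines a theory $\expand(G,\ont,\lang)$, the \emph{expansion}. Their central result is that, for finite $\lang$, the expansion is a computable least fixpoint~\cite[Theorem~4.5]{gbox}. A finite language, however, can miss intended instances of a pattern.

\begin{example}\label{ex:stoat}
Take the ontology with the axioms
\begin{align*}
\conc{Stoat}&\isa\E\conc{hunts}.(\conc{Rodent}\sqcap\conc{Alive}\sqcap\conc{Small}),\\
\conc{Stoat}&\isa\E\conc{stores}.(\conc{Rodent}\sqcap\conc{Dead}\sqcap\conc{Small})
\end{align*}
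and the generator
\[
\{\vr X\isa\E\conc{hunts}.\vr Y,\ \vr X\isa\E\conc{stores}.\vr Y\}\to\{\vr X\isa\E\conc{eats}.\vr Y\}.
\]
If variables range over concept names, we learn that stoats eat rodents and that they eat small things. To learn that they eat small rodents, we have to substitute $\conc{Rodent}\sqcap\conc{Small}$, which is not a subconcept of the input.
\end{example}

In this paper, variables range over the language $\full$ of \emph{all} $\EL$ concepts. Expansions are then infinite in general. We determine when one can still decide whether an expansion entails an axiom, and whether one GBox is contained in another. We consider negation-free generators made of $\EL$ concept inclusions with concept variables.

Every such GBox can be normalised so that, apart from inclusions whose sides are variables or variable-free concepts, it uses three types of axioms:
\[
\rt\colon\ \vr X\isa\E r.\vr Y,\qquad
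\lf\colon\ \E r.\vr X\isa\vr Y,\qquad
\mt\colon\ \vr X\sqcap\vr Y\isa\vr Z.
\]
Our main result, Theorem~\ref{thm:main}, settles decidability of both problems for every combination of these types, with and without cycles in the bodies.
\begin{center}
\begin{tabular}{lll}
\hline
types allowed & acyclic bodies & arbitrary bodies\\
\hline
none, or $\mt$ alone & in \ExpTime & in \ExpTime\\
$\lf$, with or without $\mt$ & \ExpTime-complete & \ExpTime-complete\\
$\rt$ alone & \ExpTime-complete & undecidable\\
$\rt$ and at least one other & undecidable & undecidable\\
\hline
\end{tabular}
\end{center}

The upper bounds extend the effective reasoning of \cite{gbox} to an infinite language. They allow recursion through the generators, and they do not need the linearity restriction used for $\EL$ axiom schemas by Hirschbrunn and Kazakov~\cite{hk23}. The undecidability results refute the remark after \cite[Theorem~4.13]{gbox} that containment can be decided for every language. The case that combines $\rt$ and $\lf$ is essentially known from role-value maps and strictly positive logics~\cite{baader,bek}. To our knowledge, the cases of $\rt$ with $\mt$ and of $\rt$ alone are new. The latter takes most of the work.

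\subsection{Examples}

The generator of Example~\ref{ex:stoat} uses only type $\rt$ and has an acyclic body, so it lies in one of the two maximal decidable classes. The next example lies in the other.

\begin{example}[Induction]
Whatever is inherited from a parent is inherited from an ancestor:
\[
\{\E\conc{hasParent}.\vr X\isa\vr X\}\to\{\E\conc{hasAncestor}.\vr X\isa\vr X\}.
\]
The body is cyclic, but only type $\lf$ occurs.
\end{example}

\begin{example}[Mutual reference]\label{ex:mutual}
The core of the generator in \cite[Example~1.3]{gbox} is
\[
\{\vr X\isa\E\conc{socialisesIn}.\vr Y,\ \vr Y\isa\E\conc{hasMember}.\vr X\}
\to\{\vr Y\isa\E\conc{hasHunter}.\vr X\}.
\]
It resembles a plain Datalog rule over binary predicates. Yet, up to renaming, it is the only cyclic generator in the undecidable GBox of Theorem~\ref{thm:cyclic}. The remaining generators of that GBox belong to the same decidable class as Example~\ref{ex:stoat}.
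\end{example}

\section{Preliminaries}

We fix disjoint, countably infinite sets of concept names, role names and variables. \emph{Concepts} are built from $\top$, concept names and variables using $C\sqcap D$ and $\E r.C$. An \emph{axiom} is an inclusion $C\isa D$ between concepts. An expression without variables is \emph{ground}. A \emph{template} is a finite set of axioms, a \emph{theory} is a set of ground axioms, and an \emph{ontology} is a finite theory. Entailment $\models$ is the usual first-order one. It is compact, and for ontologies it is decidable in polynomial time~\cite{bbl}.

A \emph{language} $\lang$ is a set of ground concepts, and $\full$ is the set of all of them. An \emph{$\lang$-substitution} maps variables into $\lang$. For a word $w=r_1\cdots r_n$ of role names, $\E w.C$ abbreviates $\E r_1.\cdots\E r_n.C$. In particular, $\E\varepsilon.C$ is $C$.

We use the algebraic semantics of $\EL$~\cite{ss,kikot}. An \emph{algebra} $\fA$ is a meet-semilattice with a greatest element, together with an element $A^\fA$ for each concept name $A$ and a monotone map $\dia_r$ for each role name $r$. Under an \emph{assignment} of elements to the variables, each concept $C$ has a value $C^\fA$, obtained by reading $\top$, $\sqcap$ and $\E r$ as the greatest element, $\wedge$ and $\dia_r$. The axiom $C\isa D$ \emph{holds} if $C^\fA\le D^\fA$. We write $\dia_w$ for $\dia_{r_1}\cdots\dia_{r_n}$. When we define an algebra, symbols that we do not mention may be interpreted arbitrarily.

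The \emph{Lindenbaum algebra} of a theory $T$ consists of the classes $[C]$ of ground concepts modulo equivalence in $T$, with the induced operations. In it, a ground concept $C$ has the value $[C]$, and $[C]\le[D]$ iff $T\models C\isa D$. In the other direction, let $\Th(\fA)$ be the set of ground axioms that hold in $\fA$. The following fact is standard.

\begin{lemma}\label{lem:th}
A ground axiom is entailed by $\Th(\fA)$ iff it holds in $\fA$.
\end{lemma}
\begin{proof}
Define an interpretation $\mathcal I$ on the elements of $\fA$ by $A^{\mathcal I}=\{x\mid x\le A^\fA\}$ and $r^{\mathcal I}=\{(x,y)\mid x\le\dia_r y\}$. Induction on ground $C$ gives $C^{\mathcal I}=\{x\mid x\le C^\fA\}$. So the ground axioms true in $\mathcal I$ are exactly those in $\Th(\fA)$.
\end{proof}

\section{Generators and GBoxes}

We first recall the notions of \cite{gbox} in our setting, and then introduce the classes that we study.

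\begin{definition}
A \emph{generator} $T_B\to T_H$ consists of two templates, its \emph{body} $T_B$ and its \emph{head} $T_H$, such that all variables of the head occur in the body. A \emph{GBox} is a finite set of generators. A theory $T$ \emph{satisfies} a GBox w.r.t.\ $\lang$ if $T\models T_B\sigma$ implies $T\models T_H\sigma$ for each of its generators and each $\lang$-substitution $\sigma$.

An \emph{expansion} $\expand(G,\ont,\lang)$ is a theory that is minimal under entailment among those that entail $\ont$ and satisfy $G$ w.r.t.\ $\lang$. We write $G,\ont\models\alpha$ for $\expand(G,\ont,\full)\models\alpha$. We say that $G'$ is \emph{contained} in $G$, written $G'\preceq G$, if $\expand(G,\ont,\full)\models\expand(G',\ont,\full)$ for all ontologies $\ont$.
\end{definition}

Expansions exist and are unique up to equivalence; see Proposition~\ref{prop:fix}.

\begin{definition}
An algebra is a \emph{model} of $G$ if, for each generator in $G$, the head holds under every assignment under which the body holds. It is a model of $G$ and $\ont$ if, in addition, $\ont$ holds in it.
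\end{definition}

\begin{definition}
A \emph{term} is a variable or a ground concept. For terms $t,t',t''$, the axiom $t\isa t'$ is \emph{simple}, and the axioms
\[
t\isa\E r.\vr Y,\qquad \E r.\vr X\isa t,\qquad t\sqcap t'\isa t''
\]
have the \emph{types} $\rt$, $\lf$ and $\mt$, respectively. For $F\subseteq\{\rt,\lf,\mt\}$, an \emph{$F$-GBox} is a GBox in which each axiom is simple or has a type in $F$.

The \emph{graph} of a body has an edge from $\vr X$ to $\vr Y$ whenever one of its axioms contains $\vr X$ on the left and $\vr Y$ on the right. A GBox is \emph{acyclic} if none of the graphs of its bodies has a directed cycle. Loops count as cycles.
\end{definition}

Ground axioms are simple and hence unrestricted. Acyclicity concerns each body on its own, so the generators of an acyclic GBox may trigger each other indefinitely.

\begin{lemma}\label{lem:normal}
Every GBox can be converted in polynomial time into a $\{\rt,\lf,\mt\}$-GBox with the same models.
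\end{lemma}
\begin{proof}
For a term $t$ and a concept $C$ we define templates $\Low(t,C)$ and $\Up(C,t)$. If $C$ is a term, they are $\{t\isa C\}$ and $\{C\isa t\}$. Otherwise, with fresh variables $\vr Y,\vr Z$ at each step,
\begin{align*}
\Low(t,C\sqcap D)&=\Low(t,C)\cup\Low(t,D),\\
\Low(t,\E r.C)&=\{t\isa\E r.\vr Y\}\cup\Low(\vr Y,C),\\
\Up(C\sqcap D,t)&=\Up(C,\vr Y)\cup\Up(D,\vr Z)\cup\{\vr Y\sqcap\vr Z\isa t\},\\
\Up(\E r.C,t)&=\Up(C,\vr Y)\cup\{\E r.\vr Y\isa t\}.
\end{align*}
By monotonicity, $t\isa C$ holds under an assignment iff $\Low(t,C)$ holds under some extension of it to the fresh variables. The same is true of $C\isa t$ and $\Up(C,t)$.

Split the generators so that each head has one axiom. Replace each body axiom $C\isa D$ by $\Up(C,\vr Z)\cup\Low(\vr Z,D)$. Replace the head axiom $C\isa D$ by $\vr Z\isa\vr{Z'}$ and add $\Low(\vr Z,C)\cup\Up(D,\vr{Z'})$ to the body. Here $\vr Z$ and $\vr{Z'}$ are fresh each time. These steps preserve the models.
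\end{proof}

By Lemma~\ref{lem:alg} below, GBoxes with the same models have equivalent expansions over $\full$.

\begin{example}[Axiom schemas]\label{ex:schema}
The models of the generator
\[
\langle C\isa D\rangle\ :=\ \Low(\vr Z,C)\cup\Up(D,\vr{Z'})\to\{\vr Z\isa\vr{Z'}\}
\]
are the algebras in which $C\isa D$ holds under all assignments. Its body is acyclic, and if $D$ is a term it needs only type $\rt$. If $D$ is $\E r.\vr Y$, we can use $\Low(\vr Z,C)\cup\{\vr Y\isa\top\}\to\{\vr Z\isa D\}$ instead. Thus acyclic $\{\rt\}$-GBoxes express all schemas $C\isa t$ and $C\isa\E r.\vr Y$, with no restriction on $C$.

Dually, $\{\lf,\mt\}$-GBoxes express all schemas $\E r.\vr X\isa D$. This covers the generator with an infinite expansion in \cite[Example~4.6]{gbox}, which has the same models as $\langle\E r.\vr Y\isa\E r.\E r.\vr Y\rangle$.
\end{example}

\section{Results}

For a class $\mathcal C$ of GBoxes, \emph{entailment} is the problem of deciding $G,\ont\models\alpha$, given $G\in\mathcal C$, an ontology $\ont$ and a ground axiom $\alpha$. \emph{Containment} is the problem of deciding $G'\preceq G$, given $G\in\mathcal C$ and an arbitrary GBox $G'$. Both refer to the language $\full$.

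\begin{theorem}\label{thm:main}
Let $F\subseteq\{\rt,\lf,\mt\}$, and let $\mathcal C$ be the class of all $F$-GBoxes or the class of all acyclic $F$-GBoxes.
\begin{enumerate}
\item Suppose that $\rt\notin F$, or that $\mathcal C$ is the class of acyclic $\{\rt\}$-GBoxes. Then entailment and containment are in \ExpTime. If, in addition, $F$ contains $\rt$ or $\lf$, they are \ExpTime-complete.
\item In all other cases, there is a fixed $G\in\mathcal C$ for which entailment and containment are undecidable.
\end{enumerate}
The lower bounds for containment hold already for ground $G'$.
\end{theorem}

We begin by carrying the basic results of \cite{gbox} over to infinite languages, which is routine. Put $T_0=\ont$, and obtain $T_{n+1}$ from $T_n$ by adding $T_H\sigma$ for all $T_B\to T_H$ in $G$ and all $\lang$-substitutions $\sigma$ with $T_n\models T_B\sigma$. Let $\oexpand^*(G,\ont,\lang)=\bigcup_nT_n$.

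\begin{proposition}\label{prop:fix}
For every language $\lang$, the theory $\oexpand^*(G,\ont,\lang)$ entails $\ont$, satisfies $G$ w.r.t.\ $\lang$, and is entailed by each theory with these two properties. Hence it is, up to equivalence, the only expansion.
\end{proposition}
\begin{proof}
If the union entails $T_B\sigma$, then by compactness some $T_n$ does, and $T_H\sigma\subseteq T_{n+1}$. A theory with the two properties entails every $T_n$, by induction on $n$.
\end{proof}

\begin{lemma}\label{lem:alg}
The Lindenbaum algebra of $\expand(G,\ont,\full)$ is a model of $G$ and $\ont$. Moreover, $G,\ont\models\alpha$ iff $\alpha$ holds in all models of $G$ and $\ont$.
\end{lemma}
\begin{proof}
Each assignment into the Lindenbaum algebra is given by an $\full$-substitution. This proves the first claim and the ``if'' direction. Now let $\fA$ be any model. Each substitution $\sigma$ induces the assignment $\vr X\mapsto\sigma(\vr X)^\fA$, so $\Th(\fA)$ satisfies $G$ by Lemma~\ref{lem:th}. It also contains $\ont$, and therefore entails the expansion. By Lemma~\ref{lem:th}, all consequences of the expansion hold in $\fA$.
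\end{proof}

Next comes the freezing criterion of \cite[Theorem~4.13]{gbox}, for $\full$.

\begin{lemma}\label{lem:freeze}
Let $\varphi$ map the variables of $G'$ injectively to concept names that occur in neither $G$ nor $G'$. Then $G'\preceq G$ iff $G,T_B\varphi\models T_H\varphi$ for all $T_B\to T_H$ in $G'$. In particular, $\{\ont\to\{\alpha\}\}\preceq G$ iff $G,\ont\models\alpha$.
\end{lemma}
\begin{proof}
For ``only if'', take $\ont=T_B\varphi$. For ``if'', let $\fA$ be the Lindenbaum algebra of $\expand(G,\ont,\full)$, and suppose that $T_B\sigma$ holds in $\fA$. Reinterpret each name $\varphi(\vr X)$ as $[\sigma(\vr X)]$. The result is a model of $G$ and $T_B\varphi$, so $T_H\varphi$ holds in it. This means that $T_H\sigma$ holds in $\fA$. Thus $\expand(G,\ont,\full)$ satisfies $G'$, and Proposition~\ref{prop:fix} applies.
\end{proof}

It therefore suffices to prove Theorem~\ref{thm:main} for entailment.

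\subsection{Two decidable classes}

Fix an input $G,\ont,\alpha$. Let $S$ consist of $\top$ and all ground concepts that occur in the input, including as subconcepts. Let $k$ be the largest number of variables in a generator. For the first class, a finite language can stand in for $\full$.

\begin{theorem}\label{thm:left}
Let $G$ be a $\{\lf,\mt\}$-GBox, and let $\lang_S$ consist of the conjunctions of the subsets of $S$. Then $G,\ont\models\alpha$ iff $\oexpand^*(G,\ont,\lang_S)\models\alpha$. This can be decided in exponential time.
\end{theorem}
\begin{proof}
Let $T=\oexpand^*(G,\ont,\lang_S)$. The ``if'' direction holds because $T\subseteq\oexpand^*(G,\ont,\full)$.

For the converse, let $\fA$ be the Lindenbaum algebra of $T$. The set $B=\{[C]\mid C\in\lang_S\}$ is finite, contains $[\top]$ and is closed under meets. So for each $x$ in $\fA$ there is a least $x^+\in B$ with $x\le x^+$. Turn $B$ into an algebra $\fB$ by putting $A^\fB=[A]^+$ and $\dia^\fB_r x=(\dia^\fA_r x)^+$. Induction shows that $C^\fB=[C]$ for $C\in S$. Furthermore, for $x,y\in B$,
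\[
\dia_r^\fB x\le y\quad\text{iff}\quad\dia_r^\fA x\le y.
\]
Every assignment into $\fB$ is given by an $\lang_S$-substitution $\sigma$. By the above, an axiom $\beta$ of the input holds in $\fB$ under this assignment iff $T\models\beta\sigma$, since $\beta$ is simple or has type $\lf$ or $\mt$. As $T$ satisfies $G$ w.r.t.\ $\lang_S$, the algebra $\fB$ is a model of $G$ and $\ont$. So $G,\ont\models\alpha$ implies that $\alpha$ holds in $\fB$, that is, $T\models\alpha$.

There are at most $|G|\cdot2^{k|S|}$ instances of generators, each of polynomial size. Computing $T$ thus takes exponentially many $\EL$ entailment tests of exponential size.
\end{proof}

For type $\rt$ we would like to use disjunctions of members of $S$ in place of conjunctions. These are not $\EL$ concepts. We represent them by subsets of $S$, and use acyclicity to turn them back into concepts.

\begin{theorem}\label{thm:right}
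Entailment for acyclic $\{\rt\}$-GBoxes is in \ExpTime.
\end{theorem}
\begin{proof}
Let $\Lambda$ consist of $\varepsilon$ and the role names of the input. Regard $\ont$ as a further generator $\emptyset\to\ont$. Each axiom of a generator can be written as $t\isa\E r.t'$ with terms $t,t'$ and $r\in\Lambda$; for simple axioms we take $r=\varepsilon$. We derive \emph{judgements} $P\to_rQ$, for $P,Q\subseteq S$ and $r\in\Lambda$, by the following rules.
\begin{itemize}
\item[(a)] If $P\subseteq Q$, then $P\to_\varepsilon Q$. If $\{C\}\to_rQ$ for all $C\in P$, then $P\to_rQ$.
\item[(b)] If $P\to_\varepsilon P'$, $P'\to_rQ'$ and $Q'\to_\varepsilon Q$, then $P\to_rQ$.
\item[(c)] $P\to_\varepsilon\{\top\}$. For $C\sqcap D\in S$, we have $P\to_\varepsilon\{C\sqcap D\}$ iff both $P\to_\varepsilon\{C\}$ and $P\to_\varepsilon\{D\}$. For $\E r.C\in S$, we have $P\to_\varepsilon\{\E r.C\}$ iff $P\to_r\{C\}$.
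\item[(d)] Let $\delta$ map the variables of a generator to subsets of $S$, and put $\delta(t)=\{t\}$ for its ground terms $t$. If $\delta(t)\to_r\delta(t')$ for each body axiom $t\isa\E r.t'$, then the same holds for each head axiom.
\end{itemize}
There are exponentially many rule instances, so all derivable judgements can be computed in exponential time. Let $\alpha$ be $C_0\isa D_0$. We show that $G,\ont\models\alpha$ iff $\{C_0\}\to_\varepsilon\{D_0\}$ is derivable.

\emph{Soundness.} Write $P\le D$ if $G,\ont\models C\isa D$ for all $C\in P$. Call $P\to_rQ$ \emph{valid} if $Q\le D$ implies $P\le\E r.D$ for all $D\in\full$. Note that $P\to_r\{C\}$ is valid iff $P\le\E r.C$. So it suffices to show that the rules preserve validity, which is immediate for (a)--(c).

Suppose that the premises of an instance of (d) are valid. Let $t_0\isa\E r.t_1$ be a head axiom, and let $\delta(t_1)\le D$. Since the body is acyclic, we can define a substitution $\sigma$ recursively as follows: $\sigma(\vr X)$ is the conjunction of the concepts $\E s.(t'\sigma)$ for all body axioms $\vr X\isa\E s.t'$, together with $D$ if $\vr X$ is $t_1$. Induction along this recursion, using validity of the premises, gives $\delta(t)\le t\sigma$ for all terms $t$ of the generator.

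The expansion entails the $\sigma$-instance of each body axiom $t\isa\E s.t'$. If $t$ is a variable, this holds by construction. If $t$ is ground, it follows from validity of $\{t\}\to_s\delta(t')$ and from $\delta(t')\le t'\sigma$. Hence the expansion entails $t_0\sigma\isa\E r.(t_1\sigma)$. It also entails $t_1\sigma\isa D$, by construction if $t_1$ is a variable and by the choice of $D$ otherwise. Together with $\delta(t_0)\le t_0\sigma$, this yields $\delta(t_0)\le\E r.D$.

\emph{Completeness.} For $r\in\Lambda$, let $\dia_rQ$ be the set of $C\in S$ such that $\{C\}\to_rQ$ is derivable. By (a) and (b), $P\to_rQ$ is derivable iff $P\subseteq\dia_rQ$. The same rules show that each $\dia_r$ is monotone, that $Q\subseteq\dia_\varepsilon Q$, and that
\[
\dia_\varepsilon\dia_rQ=\dia_rQ=\dia_r\dia_\varepsilon Q.
\]
So $\dia_\varepsilon$ is a closure operator. Its closed sets form an algebra $\fB$ with intersection, the maps $\dia_r$, and $A^\fB=\dia_\varepsilon\{A\}$ for names $A\in S$. By (c) and induction, $C^\fB=\dia_\varepsilon\{C\}$ for all $C\in S$. Consequently, an input axiom $t\isa\E r.t'$ holds in $\fB$ under an assignment $\delta$ iff $\delta(t)\to_r\delta(t')$ is derivable. By (d), $\fB$ is a model of $G$ and $\ont$. If $G,\ont\models\alpha$, then $\alpha$ holds in $\fB$, and so $\{C_0\}\to_\varepsilon\{D_0\}$ is derivable.
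\end{proof}

Both bounds are optimal.

\begin{theorem}\label{thm:hard}
Entailment is \ExpTime-hard for acyclic $\{\rt\}$-GBoxes and for acyclic $\{\lf\}$-GBoxes.
\end{theorem}
\begin{proof}
We reduce from acceptance by alternating Turing machines with polynomially many tape cells~\cite{cks}. We may assume that each configuration has a first and a second successor, and that each state is accepting, existential or universal.

Let $\Omega$ contain a concept name for each cell and each possible content of that cell, where the content of the scanned cell includes the state. We identify configurations with subsets of $\Omega$. The content of a cell in the $j$-th successor depends only on that cell and its neighbours. So there are polynomially many \emph{local rules} $(P,j,A)$, with $P\subseteq\Omega$, $1\le|P|\le3$ and $A\in\Omega$, such that the monotone map
\[
f_j(U)=\{A\mid (P,j,A)\text{ is a local rule with }P\subseteq U\}
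\]
sends each configuration to its $j$-th successor.

A \emph{branching} is a pair $(H,J)$ in which $H\in\Omega$ carries a state $q$, and $J=\emptyset$ if $q$ is accepting, $J\in\{\{1\},\{2\}\}$ if $q$ is existential, and $J=\{1,2\}$ if $q$ is universal. Let $\mathcal W$ be the least family of subsets of $\Omega$ that contains $U$ whenever, for some branching $(H,J)$, we have $H\in U$ and $f_j(U)\in\mathcal W$ for all $j\in J$. By induction, $\mathcal W$ is closed under supersets. The machine accepts iff its initial configuration $U_0$ is in $\mathcal W$.

Take fresh concept names $I,W$. Let $\ont=\{A\isa I\mid A\in U_0\}$, let $\alpha$ be $W\isa\E a.I$, and let $G$ consist of
\begin{align*}
\{B\isa\vr X\mid B\in P\}&\to\{A\isa\E s_j.\vr X\},\\
\{H\isa\vr X\}\cup\{W\isa\E a.\vr{Y_j},\ \vr{Y_j}\isa\E s_j.\vr X\mid j\in J\}&\to\{W\isa\E a.\vr X\}
\end{align*}
for all local rules $(P,j,A)$ and branchings $(H,J)$.

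In the notation of the previous proof, $U\le D$ implies $f_j(U)\le\E s_j.D$. Induction on the definition of $\mathcal W$, substituting $D$ for $\vr X$ and $\E s_j.D$ for $\vr{Y_j}$, now shows that $U\in\mathcal W$ and $U\le D$ imply $G,\ont\models W\isa\E a.D$. Hence $U_0\in\mathcal W$ implies $G,\ont\models\alpha$.

Conversely, consider the algebra $(2^\Omega,\subseteq)$ in which $A\in\Omega$ denotes $\{A\}$, $I$ denotes $U_0$ and $W$ denotes $\Omega$. Put $\dia_{s_j}=f_j$, and let $\dia_aU$ be $\Omega$ if $U\in\mathcal W$ and $\emptyset$ otherwise. This is a model of $G$ and $\ont$, and $\alpha$ holds in it only if $U_0\in\mathcal W$.

For type $\lf$, reverse all inclusions in $G$, $\ont$ and $\alpha$. Neither $\top$ nor $\sqcap$ occurs, so both directions go through with the order reversed, using the algebra $(2^\Omega,\supseteq)$.
\end{proof}

\subsection{GBoxes with a cyclic body}\label{sec:cyclic}

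The proof of Theorem~\ref{thm:right} used acyclicity only to construct $\sigma$. For a cyclic body, the same recursion would produce an infinite concept. We now show that it is undecidable whether a finite concept can take its place.

\begin{theorem}\label{thm:cyclic}
There is a fixed GBox with undecidable entailment in which every axiom has the form $\vr X\isa\E r.\vr Y$ and only one body is cyclic.
\end{theorem}

We use a variant of the context-free games of Muscholl, Schwentick and Segoufin~\cite{mss}.

\begin{definition}
A \emph{move} over a finite alphabet $\Sigma$ is a triple $(a,u,v)\in\Sigma\times\Sigma^+\times\Sigma^+$. For a finite set $M$ of moves and $R\subseteq\Sigma^*$, let $\Win(M,R)$ be the least superset of $R$ that contains $w_1aw_2$ whenever it contains both $w_1uw_2$ and $w_1vw_2$ for some $(a,u,v)\in M$.
\end{definition}

One player picks a position and a move, trying to reach $R$, and the opponent chooses between $u$ and $v$. Undecidability of such games is due to \cite{mss}. We include a proof of the version that we need.

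\begin{lemma}\label{lem:game}
There are fixed $\Sigma$, $M$ and $s\in\Sigma$ such that it is undecidable, given a finite automaton for $R$, whether $s\in\Win(M,R)$.
\end{lemma}
\begin{proof}
Fix a Turing machine that accepts an undecidable set $K\subseteq\{0,1\}^*$. The words $x\$^n$ such that $n\ge1$ and the machine accepts $x$ within $|x|+n$ cells form a context-sensitive language~\cite{kuroda}. Take a grammar for it with start symbol $s$ whose productions have the form $\rho\colon\ell ar\to\ell ur$, where $a$ is a symbol and $u$ is nonempty. Let $\Gamma$ be the set of all its symbols. Obtain $\Sigma$ from $\Gamma$ by adding a letter $z_\rho$ for each production, and let $M$ consist of the corresponding moves $(a,u,z_\rho)$. For $x\in\{0,1\}^*$ put
\[
R=x\$^+\ \cup\bigcup_{\rho\colon\ell ar\to\ell ur}\Gamma^*\ell z_\rho r\Gamma^*.
\]
Let $V$ be the set of words over $\Gamma$ that derive a word of $x\$^+$ in zero or more steps. We claim that $\Win(M,R)=R\cup V$.

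Induction on the length of derivations gives $V\subseteq\Win(M,R)$. Conversely, suppose that $w_1uw_2$ and $w_1z_\rho w_2$ are in $R\cup V$ for a move $(a,u,z_\rho)$. The second membership forces $w_1\in\Gamma^*\ell$ and $w_2\in r\Gamma^*$. Then $w_1uw_2$ is in $V$ and is derived from $w_1aw_2$, so $w_1aw_2\in V$. This proves the claim. Hence $s\in\Win(M,R)$ iff $x\in K$.
\end{proof}

We treat the letters of $\Sigma$ and one more letter $\#$ as role names. The GBox $G_M$ has one generator for each move $(a,u,v)$. Its head is $\{\vr X\isa\E a.\vr Y\}$. Its body consists of two chains of axioms $\vr Z\isa\E b.\vr{Z'}$ that lead from $\vr X$ to $\vr Y$ through fresh variables and spell $u$ and $v$. Thus $G_M$ is acyclic, and its models are the algebras in which
\begin{equation}\label{eq:move}
\dia_uy\wedge\dia_vy\le\dia_ay\qquad\text{for all $y$ and all }(a,u,v)\in M.
\end{equation}

Take a complete deterministic automaton for $R$ with initial state $q_0$, and write $q\cdot w$ for the state reached from $q$ on $w$. We define a labelled graph $\mathcal K$. Its vertices are concept names $E_{q,i}$, for all states $q$ and $i\in\{1,2,3\}$, which we call \emph{tokens}. Its edges are
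\begin{align*}
E_{q,i}&\xrightarrow{\ a\ }E_{q\cdot a,i}&&\text{for }a\in\Sigma,\\
E_{q,i}&\xrightarrow{\ \#\ }E_{q_0,j}&&\text{if $i\ne j$ or $q$ is accepting.}
\end{align*}
Each token has an outgoing edge for each letter of $\Sigma\cup\{\#\}$. A closed path labelled $w\#$, with $w\in\Sigma^*$, starts at some $E_{q_0,i}$ and keeps the index $i$. It therefore exists only if $w\in R$. Let $\ont_R$ consist of the axioms $E\isa\E b.E'$ for the edges $E\xrightarrow{b}E'$ of $\mathcal K$.

In the next two lemmas, $\fA$ is the Lindenbaum algebra of $\expand(G_M,\ont_R,\full)$. For ground concepts, $C\le D$ means $[C]\le[D]$ in $\fA$. The lemmas show that $w$ is winning iff $\vr X\isa\E w\#.\vr X$ has a solution.

\begin{lemma}\label{lem:win}
If $w\in\Win(M,R)$, there is a ground concept $C$ such that $C\le\E w\#.C$ and $E\le C$ for all tokens $E$.
\end{lemma}
\begin{proof}
We work in $\fA$. Let $\Delta$ be the set of elements that lie above all tokens. It contains $\top$ and is closed under $\wedge$ and under $\dia_b$ for $b\in\Sigma\cup\{\#\}$. For $m\in\Delta$ and words over $\Sigma\cup\{\#\}$, define maps by
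\[
\dia^m_\varepsilon x=x,\qquad \dia^m_{bp}x=m\wedge\dia_b\dia^m_px.
\]
They are monotone in $x$ and in $m$, send $\Delta$ into $\Delta$, and satisfy $\dia^m_{pp'}=\dia^m_p\dia^m_{p'}$. If $\mathcal K$ has a path labelled $p$ from $E$ to $E'$, then $E\le\dia^m_pE'$.

Call a word $p$ \emph{good} if for each $m\in\Delta$ there is an $x\in\Delta$ with $x\le\dia^m_px$. If $pp'$ is good, so is $p'p$: from $x\le\dia^m_{pp'}x$ we get $y\le\dia^m_{p'p}y$ for $y=\dia^m_{p'}x$. We show, by induction on the definition of $\Win(M,R)$, that $w\#$ is good. The lemma is then the case $m=\top$.

\emph{Base case.} Let $w\in R$ and $m\in\Delta$. Put $f=\dia^m_{w\#}$ and $E=E_{q_0,1}$. Each token has a path labelled $w\#$ to some $E_{q_0,j}$, and each $E_{q_0,j}$ has such a path to $E$. Hence $x=ffE$ is in $\Delta$. From $E\le fE$ we get $x\le fx$.

\emph{Induction step.} Let $(a,u,v)\in M$, and suppose that $w_1uw_2\#$ and $w_1vw_2\#$ are good. Put $p=w_2\#w_1$. By rotation, $up$ and $vp$ are good, and it suffices to show that $ap$ is good. Fix $m\in\Delta$ and put
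\[
f=\dia^m_{up},\qquad g=\dia^m_{vp},\qquad hx=fx\wedge gx.
\]
By \eqref{eq:move}, and because $u$ is nonempty,
\[
hx\le m\wedge\dia_u\dia^m_px\wedge\dia_v\dia^m_px\le\dia^m_{ap}x.
\]
So we only need some $z\in\Delta$ with $z\le hz$.

Let $q=q_0\cdot w_1$. For any state $q'$ and $i\ne j$, there are paths labelled $up$ and $vp$ from $E_{q',i}$ to $E_{q,j}$, and so $E_{q',i}\le hE_{q,j}$. Choosing $j\in\{1,2\}\setminus\{i\}$, we obtain $E_{q',i}\le hE_{q,j}\le hhE_{q,3}$. Thus $c=hhE_{q,3}$ satisfies
\begin{equation}\label{eq:sync}
c\in\Delta\qquad\text{and}\qquad c\le hhd\quad\text{for all }d\in\Delta.
\end{equation}
Goodness of $up$, applied to $m\wedge gc\in\Delta$, yields $x\in\Delta$ with
\[
x\le x_1:=fx\wedge gc.
\]
Goodness of $vp$, applied to $m\wedge fx\in\Delta$, then yields $y\in\Delta$ with
\[
y\le y_1:=fx\wedge gy.
\]
Put $y_2=fx_1\wedge gy_1$ and $z=fx_1\wedge gy_2$. Both are in $\Delta$.

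We have $y_1\le y_2$ because $x\le x_1$ and $y\le y_1$. Since $h(x\wedge y\wedge c)\le x_1\wedge y_1$, property \eqref{eq:sync} gives $c\le h(x_1\wedge y_1)\le y_2$. Now $x\le x_1$ and $c\le y_2$ imply $x_1\le z$, and $y_1\le y_2$ implies $y_2\le z$. Therefore
\[
z=fx_1\wedge gy_2\le fz\wedge gz=hz.\qedhere
\]
\end{proof}

The converse relies on concepts being finite.

\begin{lemma}\label{lem:lose}
If $w\in\Sigma^*\setminus\Win(M,R)$, no ground concept $C$ satisfies $C\le\E w\#.C$.
\end{lemma}
\begin{proof}
Let $N=\{w\#\mid w\in\Sigma^*\setminus\Win(M,R)\}$. By the definition of $\Win(M,R)$, for each move $(a,u,v)$,
\begin{equation}\label{eq:lose}
w_1aw_2\in N\quad\text{implies}\quad w_1uw_2\in N\ \text{ or }\ w_1vw_2\in N.
\end{equation}

In this proof, concepts are syntactic objects. The \emph{conjuncts} of a concept are the names and existential restrictions in its top-level conjunction. We extend $\mathcal K$ to a graph on $\full$. There is an edge $C\xrightarrow{b}C'$ if $\E b.C'$ is a conjunct of $C$, or if some token $E$ is a conjunct of $C$ and $E\xrightarrow{b}C'$ in $\mathcal K$. A path labelled $p$ from $C$ to $C'$ implies $C\le\E p.C'$.

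Give tokens \emph{rank} $0$, and let the rank of any other concept be its length. Edges that leave a token are edges of $\mathcal K$, and all other edges decrease the rank.

For $U\subseteq\full$, write $U\le D$ if $C\le D$ for all $C\in U$. For a nonempty word $p$ of role names, let $\Phi_pU$ be the set of $C\in\full$ such that
\begin{itemize}
\item[(i)] $C\le\E p.D$ for all ground $D$ with $U\le D$, and
\item[(ii)] for all words $w_1,w_2$ with $w_1pw_2\in N$, there is a path from $C$ into $U$ whose label $p'$ satisfies $w_1p'w_2\in N$.
\end{itemize}
Each $\Phi_p$ is monotone, and we have:
\begin{align}
&C\in\Phi_bU&&\text{if }C\xrightarrow{b}C'\in U,\label{eq:edge}\\
&\Phi_{p_1}\Phi_{p_2}U\subseteq\Phi_{p_1p_2}U,\label{eq:comp}\\
&\Phi_uU\cap\Phi_vU\subseteq\Phi_aU&&\text{for }(a,u,v)\in M.\label{eq:inter}
\end{align}
For \eqref{eq:edge}, use the given edge. For \eqref{eq:inter}, condition (i) follows from \eqref{eq:move} in $\fA$, and condition (ii) from \eqref{eq:lose}. For \eqref{eq:comp}, let $C\in\Phi_{p_1}\Phi_{p_2}U$. If $U\le D$, then $\Phi_{p_2}U\le\E p_2.D$ and so $C\le\E p_1p_2.D$. If $w_1p_1p_2w_2\in N$, there is a path labelled $p_1'$ from $C$ to some $C'\in\Phi_{p_2}U$ with $w_1p_1'p_2w_2\in N$. There is then a path labelled $p_2'$ from $C'$ into $U$ with $w_1p_1'p_2'w_2\in N$, and we concatenate the two.

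Let $\fB$ be the algebra of all subsets of $\full$ in which $\dia_b=\Phi_b$ and $A^\fB$ is the set of concepts with conjunct $A$. By \eqref{eq:edge}, $\ont_R$ holds in $\fB$. By \eqref{eq:comp}, $\dia_pU\subseteq\Phi_pU$ for nonempty $p$, and so \eqref{eq:inter} gives \eqref{eq:move}. Thus $\fB$ is a model of $G_M$ and $\ont_R$.

Structural induction on a ground concept $C$ establishes two facts. First, $C^\fB\le C$; for existential restrictions use (i). Second, $C^\fB$ contains each concept whose conjuncts include those of $C$, and in particular $C$ itself; for existential restrictions use \eqref{eq:edge}.

Now suppose that $C\le\E p.C$ for some $C$ and some $p\in N$, and choose such a pair with $C$ of least rank. By Lemma~\ref{lem:alg},
\[
C\in C^\fB\subseteq\dia_pC^\fB\subseteq\Phi_pC^\fB.
\]
By (ii) with $w_1=w_2=\varepsilon$, there is a path from $C$ to some $C'\in C^\fB$ whose label $p'$ is in $N$. Then $C'\le C\le\E p'.C'$. The path is nonempty, so minimality of the rank forces $C$ to be a token. Hence the path lies in $\mathcal K$, and $C'$ is a token with conjunct $C$, that is, $C'=C$. We have found a closed path in $\mathcal K$ labelled $p'=w'\#$ with $w'\in\Sigma^*$. So $w'\in R$, which contradicts $p'\in N$.
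\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Take $\Sigma$, $M$ and $s$ from Lemma~\ref{lem:game}, and let $e$ be a fresh role name. Let $G$ consist of $G_M$ and
\[
\{\vr X\isa\E s.\vr Y,\ \vr Y\isa\E\#.\vr X\}\to\{\vr X\isa\E e.\vr Y\}.
\]
Let $\alpha$ be $E_{q_0,1}\isa\E e.\top$. We show that $G,\ont_R\models\alpha$ iff $s\in\Win(M,R)$.

If $s\in\Win(M,R)$, take $C$ from Lemma~\ref{lem:win}. The new generator fires with $\vr X\mapsto C$ and $\vr Y\mapsto\E\#.C$, and $\alpha$ follows because $E_{q_0,1}\le C$.

Otherwise, by Lemma~\ref{lem:lose}, $\expand(G_M,\ont_R,\full)$ entails no instance of the new body. It thus satisfies $G$ and entails $\expand(G,\ont_R,\full)$. It remains to see that $G_M,\ont_R\not\models\alpha$. Take the algebra $\{0,1\}$ in which all names denote $1$, the map $\dia_e$ is constantly $0$, and all other maps are constantly $1$. It is a model of $G_M$ and $\ont_R$ in which $\alpha$ fails.
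\end{proof}

\subsection{GBoxes with mixed types}

Finally, we show that acyclicity does not help once $\rt$ is combined with another type. The first case below is the known encoding of word problems~\cite{baader,bek}. In the second case, we make existential restrictions behave as joins, so that type $\lf$ can be eliminated.

\begin{theorem}\label{thm:mixed}
Entailment is undecidable for a fixed acyclic $\{\rt,\lf\}$-GBox and for a fixed acyclic $\{\rt,\mt\}$-GBox.
\end{theorem}
\begin{proof}
Fix finitely many equations $u_i=v_i$ between nonempty words over a finite alphabet $\Sigma$ such that, in the monoid $N$ they present, equality of nonempty words is undecidable~\cite{post}.

In each case we choose concepts $C_a(\vr X)$ for $a\in\Sigma$ and put $C_{aw}(\vr X)=C_a(C_w(\vr X))$. The GBox $G$ contains the generators
\begin{equation}\label{eq:rel}
\langle C_{u_i}(\vr X)\isa C_{v_i}(\vr X)\rangle\quad\text{and}\quad\langle C_{v_i}(\vr X)\isa C_{u_i}(\vr X)\rangle
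\end{equation}
of Example~\ref{ex:schema}. If $u=v$ in $N$, then $C_u$ and $C_v$ define the same map in each model of $G$. So $G,\emptyset\models C_u(A)\isa C_v(A)$, where $A$ is a fresh name. For the converse, we give a model in which this axiom holds only if $u=v$ in $N$.

\emph{Types $\rt$ and $\lf$.} Let $C_a(\vr X)=\E a.\vr X$. The subsets of $N$, with $\dia_aU=aU$ and with $A$ denoting $\{1\}$, form such a model.

\emph{Types $\rt$ and $\mt$.} Take concept names $A_0,A_1$ and, for each $c\in\Sigma\cup\{*\}$, a concept name $B_c$ and a role name $r_c$. Let
\[
C_a(\vr X)=A_0\sqcap\E r_*.\bigl(A_1\sqcap\E r_a.(A_0\sqcap\vr X)\bigr),
\]
and add to $G$, for each $c$, the generators
\begin{align*}
\{\vr X\isa\top\}&\to\{\vr X\isa\E r_c.\vr X,\ B_c\isa\E r_c.\vr X\},\\
\{\vr Z\isa\E r_c.\vr X,\ \vr X\isa\vr Y,\ B_c\isa\vr Y\}&\to\{\vr Z\isa\vr Y\}.
\end{align*}
An algebra is a model of these two iff $\dia_{r_c}x$ is always the least upper bound of $x$ and the value of $B_c$. We may therefore replace each axiom $\E r_c.\vr Y\isa t$ in the bodies of \eqref{eq:rel} by the simple axioms $\vr Y\isa t$ and $B_c\isa t$. This changes neither the models of $G$ nor the graphs of its bodies, and it leaves an acyclic $\{\rt,\mt\}$-GBox.

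For the model, call a subset $U$ of $(N\times\{0,1\})\cup\Sigma\cup\{*\}$ \emph{closed} if, for all $n\in N$ and $a\in\Sigma$,
\[
\{(n,0),a\}\subseteq U\ \Rightarrow\ (an,1)\in U,\qquad
\{(n,1),*\}\subseteq U\ \Rightarrow\ (n,0)\in U.
\]
The closed sets form a semilattice under intersection. Let $A_i$, $B_c$ and $A$ denote the closed sets $N\times\{i\}$, $\{c\}$ and $\{(1,0)\}$. Let $\dia_{r_c}U$ be the least closed superset of $U\cup\{c\}$, which is the required least upper bound. For $V\subseteq N$ we have
\begin{align*}
\dia_{r_a}(V\times\{0\})&=(V\times\{0\})\cup\{a\}\cup(aV\times\{1\}),\\
\dia_{r_*}(V\times\{1\})&=(V\times\{0,1\})\cup\{*\}.
\end{align*}
Hence $C_w$ maps a closed set $U$ to $\{(wn,0)\mid(n,0)\in U\}$. So this algebra is a model of $G$, and $C_w(A)$ has the value $\{(w,0)\}$, with $w$ read in $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For entailment, part~1 follows from Theorems~\ref{thm:left}, \ref{thm:right} and~\ref{thm:hard}. Each class in part~2 contains the GBox of Theorem~\ref{thm:cyclic} or one of the GBoxes of Theorem~\ref{thm:mixed}. By Lemma~\ref{lem:freeze}, containment in $G$ reduces to polynomially many entailment tests for $G$, and entailment for $G$ reduces to containment of a ground GBox in $G$.
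\end{proof}

\section{Related work}

\textbf{GBoxes}, their expansions, the fixpoint construction and the freezing criterion are due to Forssell et al.~\cite{gbox}. Their argument that containment is decidable for infinite languages restricts substitutions to subexpressions of the frozen bodies. By Theorem~\ref{thm:main}, no computable finite restriction is adequate in general. Theorem~\ref{thm:left} supplies one when the containing GBox is a $\{\lf,\mt\}$-GBox.

\textbf{Axiom schemas} for $\EL$ were studied by Hirschbrunn and Kazakov~\cite{hk23}. They show that schema semantics and second-order semantics agree on a fragment in which, among other conditions, no variable occurs twice on a left-hand side. They also give a polynomial-time subfragment. Theorem~\ref{thm:right} allows repeated variables and entailment conditions, at an exponential cost, and concerns schema semantics only. Their later work adds parameterised concept names~\cite{hk24} and conditional axioms in terminologies~\cite{hk26}. We do not treat parameterised names.

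\textbf{Semilattices with operators} were used by Sofronie-Stokkermans~\cite{ss} for polynomial-time reasoning with role inclusions, including guarded ones. Kikot et al.~\cite{kikot} study their relation to Kripke semantics. The finite algebra in Theorem~\ref{thm:left} is an algebraic filtration in the style of McKinsey~\cite{mck}, a technique that also underlies stable modal rules~\cite{bbi}.

\textbf{Word problems} give undecidability for $\EL$ with role-value maps~\cite{baader} and for strictly positive logics~\cite{bek}. These encodings nest existential restrictions on both sides of a schema, so their normal forms use both $\rt$ and $\lf$. In the second half of Theorem~\ref{thm:mixed}, the idea of expressing multiplication by meets and joins with constants comes from the word problem for modular lattices~\cite{lip}.

\textbf{Context-free games} were introduced in \cite{mss} for Active XML. Our contribution in Section~\ref{sec:cyclic} is the correspondence between winning such a game and solving a cyclic inclusion. Two further ideas are borrowed there. The operators $\Phi_p$ are modelled on Okada's semantic proofs of cut elimination~\cite{okada}. The induction step of Lemma~\ref{lem:win}, which combines solutions for two periodic words, was suggested by marker arguments in symbolic dynamics, as used by Salo and T\"orm\"a~\cite{st}, and by the link between unification and de Bruijn graphs described by van Gool and Marti~\cite{gm}.

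\section{Future work}

\paragraph{Finite representability} Our algorithms answer queries about an expansion without constructing it. Whether one can decide that an expansion is equivalent to an ontology, a question raised in \cite{gbox}, remains open for our two decidable classes.

\paragraph{Finer classes} We have not determined the exact complexity for $F\subseteq\{\mt\}$. It would also be useful to restrict bodies and heads separately. The proof of Theorem~\ref{thm:cyclic} uses a cycle through a role that also occurs in heads, which does not happen in Example~\ref{ex:mutual} taken on its own.

\paragraph{Richer generators} The language of \cite{gbox} also offers assertions, role and individual variables, negation-as-failure and arbitrary description logics. Our undecidability results already hold without these features. It remains to be seen which of them the upper bounds can accommodate.

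\end{document}
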